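# Minimax Error of Tracking a Drifting Minimum under Noise with Increments from a Known Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study tracking of the minimum of a smooth strongly convex functional on $\mathbb R^d$ from noisy values. The minimum drifts by at most $A$ per step, and the functional changes no faster than a rigid shift at this speed would permit. The noise is fixed in advance and is arbitrary, except that its difference within each pair of measurements belongs to a known set of $K$ numbers. For the least favorable such set, the optimal asymptotic root-mean-square error is shown to be of order $AK^{2d/(3d+2)}$, with no restriction on the noise amplitude. The constants depend only on $d$ and the condition number, which is at least two in the lower bounds. The exact order is also found when the differences only lie near the set. For some sets of $K$ numbers, every deterministic algorithm has error of order at least $AK^2$.

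## 1. INTRODUCTION

The optimal operating point of a plant often drifts while only noisy values of the performance criterion can be observed. Stochastic approximation has been applied to such problems since the work of Dupač [1]. Algorithms with a random trial perturbation of the input [2, 3] are attractive here because they need no statistical model of the noise. It suffices that the noise be bounded and unrelated to the perturbation.

Vakhitov, Granichin, and Gurevich [4] applied an algorithm of this kind, with two measurements per iteration, to a minimum drifting with speed $A$. They assumed that the two noise values in each pair differ by at most $\sigma_v$. However the algorithm is tuned, their error bound is at least of order $(\sigma_v^2A)^{1/5}$ (see Section 5). This line of research was continued in [5]. Minimax regret under stochastic noise and a variation budget was found in [6, 7]. In [7], spatially localized changes of the functional give exponents that depend on the dimension. In all these upper bounds the noise enters through its magnitude.

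The noise in the numerical example of [4], however, takes only seven values. Interference from switched loads or digital transmitters is of the same kind. Such structure is known to help in stationary problems. Discreteness yields fast rates in blind deconvolution [8], and errors from a small known set can be eliminated algebraically [9]. In regression with random design, outliers fixed in advance may have any amplitude [10].

Drift creates a new difficulty. The functional changes between measurements, which blurs the noise levels. The blur grows with the distance from the observation point to the minimum, so the resolution with which the levels are seen depends on how well the minimum is being tracked.

We determine the outcome of this interaction. Suppose that the noise differences lie within $\sigma$ of a known set of $K$ numbers and that $M$ is the Lipschitz constant of the gradient. Under the conditions of Section 2, for fixed dimension and fixed condition number of at least two, the minimax error for the least favorable set is of order

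$$
AK^{\frac{2d}{3d+2}}+\left(\frac{K^2\sigma^2A}{M^2}\right)^{1/5}. \tag{1}
$$

For $K=1$ this is the usual fifth-root rate for bounded noise. For $\sigma=0$ the error is linear in $A$ and does not depend on the noise amplitude. To our knowledge, neither the upper nor the lower bound in terms of $K$ was known.

Section 2 states the problem, and Section 3 describes the algorithm. Section 4 gives the upper bound, the matching lower bound, and a larger lower bound for deterministic algorithms. Section 5 returns to the example of [4]. The theorems are proved in the Appendix.

## 2. FORMULATION OF THE PROBLEM

Let $f_n:\mathbb R^d\to\mathbb R$, $n=0,1,\ldots$, be differentiable functions with minimum points $\theta_n$. At each instant $n\ge1$ an algorithm selects a point $x_n$, observes

$$
y_n=f_n(x_n)+v_n,
$$

and produces an estimate $\hat\theta_n$. Its decisions are arbitrary measurable functions of the available observations and of its internal randomization.

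Fix $0<\mu\le M$, $A>0$, $\sigma\ge0$, and a nonempty finite set $V\subset\mathbb R$, called the *alphabet*. These data are known to the algorithm. A sequence $\{f_n,v_n\}$ is an *admissible scenario* if the following conditions hold for all $n$, $x$, and $x'$.

(**A**) The functions are strongly convex with respect to their minimum points:
$$\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2.$$

(**B**) The gradients are Lipschitz continuous:
$$\|\nabla f_n(x)-\nabla f_n(x')\|\le M\|x-x'\|.$$

(**C**) The drift is bounded:
$$\|\theta_n-\theta_{n-1}\|\le A,\qquad |f_n(x)-f_{n-1}(x)|\le MA(\|x-\theta_n\|+A).$$

(**D**) The noise differences are close to the alphabet:
$$\operatorname{dist}(v_{2n}-v_{2n-1},V)\le\sigma.$$

(**E**) The scenario is nonrandom. In particular, it does not react to the randomization of the algorithm.

The second inequality in (**C**) follows from the first for rigid shifts $f_n(x)=f(x-\theta_n)$ satisfying (**A**) and (**B**). It implies the corresponding condition of [4] with the constants $2M^2A^2$ and $18M^2A^4$. For $V=\{0\}$, condition (**D**) is the condition of [4] for nonrandom noise. The additional random argument of the functional used in [4] is omitted.

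**Definition 1.** The *asymptotic error* of an algorithm is the supremum, over admissible scenarios, of
$$\limsup_{n\to\infty}\left(E\|\hat\theta_n-\theta_n\|^2\right)^{1/2}.$$

**Definition 2.** Let $L(A,\sigma,V)$ be the infimum of the asymptotic error over all algorithms. The *minimax error for alphabets of size $K$* is
$$L_K(A,\sigma)=\sup_{|V|\le K}L(A,\sigma,V).$$
The same quantity for deterministic algorithms is denoted by $L_K^{\det}(A,\sigma)$.

## 3. ESTIMATION ALGORITHM

The algorithm is built from a local procedure, which refines the position of a minimum lying in a given ball. The procedure combines two modes. Descent is effective when the noise falls where the alphabet is crowded. Random search is effective when the noise falls elsewhere.

Let $\varepsilon=1/100$. Positive constants $\lambda$, $\gamma\le\varepsilon/2$, and $\Lambda\ge\max\{3,\lambda\}$, depending only on $d$ and $M/\mu$, are chosen in the Appendix. Put

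$$
T=2^d+\frac{400M}{\mu}+K^{\frac{2d}{3d+2}}+\left(\frac{K\sigma}{MA^2}\right)^{2/5},\qquad q=\left\lceil\sqrt{\Lambda T}\right\rceil,\qquad N=144q^2. \tag{2}
$$

We use the following device from [11]. For each member of a finite list of points, take the smallest closed ball centered at it that contains more than half of the list. A member with the smallest radius is a *majority point*. If more than half of the list lies within $\rho$ of some point, then the smallest radius is at most $2\rho$, and a majority point lies within $3\rho$ of that point.

**The local procedure.** The procedure uses $N$ consecutive pairs of measurements. Given a ball with center $c$ and radius $R$, move the origin to $c$, divide lengths by $R$, and divide function values and noise by $MR^2$. The ball becomes the unit ball and $M$ becomes $1$. Within the procedure, $\mu,A,\sigma,V$ denote the rescaled data, while $T,q,N$ keep their values (2). Set

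$$
h=\frac1T,\qquad r=T^{-1/d},\qquad \tau=6rh+\sigma,\qquad w=10h+\sigma,\qquad Q=\frac{\mu\varepsilon h}{8d\tau}.
$$

Let $V_1$ consist of the points $u\in V$ for which $[u-4w,u+4w]$ contains more than $Q$ points of $V$, and let $V_0=V\setminus V_1$. The distance to an empty set is infinite.

The $n$th pair is taken at a *base point* $x$ with a displacement $p$:

$$
x_{2n-1}=x,\qquad x_{2n}=x+p,\qquad Y=y_{2n}-y_{2n-1}.
$$

An independent fair coin assigns each pair to descent or to search.

*Descent.* Define

$$
\varphi(y)=\min\left\{1,\left(2-\frac{\operatorname{dist}(y,V_1)}{w}\right)_+\right\},\qquad \psi(y)=\int_{-\infty}^y\varphi(t)\,dt,\qquad J=\lceil\log_2T\rceil.
$$

For $0\le j<J$, let $\psi_j(y)$ be the mean of $\psi$ over $[y-2^{-j},y+2^{-j}]$, and let $\psi_J=\psi$. Put

$$
g_0=\psi_0,\quad \nu_0=\frac12;\qquad g_j=\psi_j-\psi_{j-1},\quad \nu_j=\frac1{2J}\quad(1\le j\le J),
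$$

and let $\beta_j=\gamma\nu_j2^{-j}$ and $\alpha=\lambda/N$.

The descent iterate $x$ starts at zero. At a descent pair, draw an index $j$ with probability $\nu_j$, and a vector $\Delta$ with independent equiprobable components $\pm1/\sqrt d$. Measure at the base point $x$ with $p=\beta_j\Delta$, and update

$$
x\leftarrow\Pi(x-\alpha G),\qquad G=\frac{d}{\nu_j\beta_j}\,g_j(Y)\,\Delta, \tag{3}
$$

where $\Pi$ is the projection onto the unit ball. Adapting a nonlinear transformation of the observations to the noise goes back to [12]. Sampling one term of a telescoping sum is the device of [13].

*Search.* Put $m=q$ if $d\ge2$ and $m=q^2$ if $d=1$. Divide the $N$ pairs into consecutive blocks of $144m$ pairs. Each block has an ordered list of $m$ candidates.

For $d\ge2$, the candidates are independent and uniform in the ball of radius $2$ about zero. For $d=1$ there is one block, and the candidates move. At instant $t$ the $i$th candidate is at

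$$
z_i(t)=-2+\frac{4(i-1)}{m-1}-A(t-t_*),
$$

where $t_*$ is the first instant of the run. The $n$th pair uses the position $z_i(2n)$.

At a search pair, the base point is the first candidate of the block that has not been rejected, and $p$ is uniform in the ball of radius $h$. The outcome is

- a *rejection* if $\operatorname{dist}(Y,V)>\tau$;
- a *hit* if $\operatorname{dist}(Y,V)\le\tau$ and $\operatorname{dist}(Y,V_0)\le w$;
- *void* otherwise.

If the list is exhausted, the remaining search pairs of the block are not used.

*Output.* If some block has at least $8m$ hits, take the first such block and return a majority point of the base points of its first $8m$ hits. Otherwise return the last descent iterate.

**The tracking algorithm.** Divide time into slots of $N$ pairs, numbered $1,2,\ldots$. A slot has *level* $k\ge0$ if $2^k$ is the largest power of two dividing its number. For each $k$, also divide time into consecutive *stages* of $D_k=4^{k+1}N$ instants. Each such stage contains $2^k$ slots of level $k$. Put

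$$R_k=2\cdot4^kNA/\gamma.$$

Level $k$ stores a point $c_k$, initially zero. At the start of each of its stages, it reads the current value $c$ of $c_{k+1}$. In each of its $2^k$ slots it runs the local procedure, with fresh randomization, on the ball with center $c$ and radius $R_k$. At the end of the stage it replaces $c_k$ by a majority point of the results. Updates precede readings made at the same instant. The estimate $\hat\theta_n$ is the current value of $c_0$.

## 4. UPPER AND LOWER BOUNDS ON THE ERROR

Denote the expression (1) by $\mathcal R_K(A,\sigma)$.

**Theorem 1.** *Under Conditions* (**A**)–(**E**), *for every alphabet with $|V|\le K$, the asymptotic error of the algorithm of Section 3 is at most $C\mathcal R_K(A,\sigma)$, where $C$ depends only on $d$ and $M/\mu$.*

**Theorem 2.** *Let $M\ge2\mu$. There is an absolute constant $c>0$ such that, for all $d\ge1$, $K\ge1$, $A>0$, and $\sigma\ge0$,*
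$$L_K(A,\sigma)\ge c\,\mathcal R_K(A,\sigma).$$
*The bound remains valid if the functions are required to be infinitely differentiable with $\frac M2I\preceq\nabla^2f_n\preceq MI$. For $\sigma=0$ one may also require that the values $v_n$ themselves belong to $V$.*

**Theorem 3.** *Let $M\ge2\mu$. There is an absolute constant $c>0$ such that, for all $d\ge1$, $K\ge1$, $A>0$, and $\sigma\ge0$,*
$$L_K^{\det}(A,\sigma)\ge c\left(AK^2+K\sqrt{\sigma/M}\right).$$

Thus for $\sigma=0$ the minimax error is of order $AK^{2/5}$ on the line and $AK^{1/2}$ in the plane. The exponent increases to $2/3$ as the dimension grows. Without randomization the exponent is at least $2$ in every dimension.

The exponent has a simple informal explanation. Take $M=A=1$. In $T$ steps the minimum can move a distance of order $T$, which changes the measured values by about $T^2$. Noise with a smooth density and a range of order $T^{5/2}$ hides this change from $T$ measurements. These measurements are unlikely to come much closer to the minimum than $T^{1-1/d}$. At that distance, (**C**) lets the functional itself fill gaps of width about $T^{1-1/d}$ between noise levels. Hence about $T^{3/2+1/d}$ levels suffice to imitate the smooth noise. Theorem 1 shows that no other arrangement of the levels is essentially worse for the tracker.

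## 5. EXAMPLE

The simulation in [4] uses $f_n(x)=\|x-\theta_n\|^2$ and a periodic noise for which

$$
v_{2i}-v_{2i-1}=\frac{i\bmod7}{3}-(i\bmod3).
$$

Conditions (**A**)–(**E**) hold with $M=\mu=2$, $\sigma=0$, and the 13-point alphabet $V=\{k/3:\ k\in\mathbb Z,\ |k|\le6\}$. Theorem 1 gives an error $O(A)$. Periodicity is not used, and the bound is unchanged if the noise is multiplied by any known factor.

For comparison, let $\bar L$ be the optimized bound stated in [4] for step size $\alpha$ and perturbation size $\beta$. Its formula gives

$$
\bar L\ge\frac{A}{\alpha\mu},\qquad \bar L\ge\frac{\beta M}{\mu},\qquad \bar L^2\ge\frac{\alpha\sigma_v^2}{2\mu\beta^2}.
$$

Hence $\bar L^5\ge M^2\sigma_v^2A/(2\mu^4)$ for all permitted $\alpha$ and $\beta$. In this example the order therefore improves from $A^{1/5}$ to $A$. The comparison concerns $A\to0$, and our constants have not been optimized.

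Theorem 1 also gives upper bounds for infinite sets of noise differences. Suppose that the differences lie in a known set that can be covered by $O(t^{-\delta})$ intervals of length $t$ for $0<t\le1$, where $0\le\delta\le1$. Put

$$
\varkappa=\frac{4\delta d}{3d+2+2\delta(d-1)},\qquad \sigma=A^{2-\varkappa(1-1/d)}.
$$

A $\sigma$-net of the set has $K=O(A^{-\varkappa(3/2+1/d)})$ points, so both terms of (1) are $O(A^{1-\varkappa})$ as $A\to0$. The exponent $1-\varkappa$ exceeds $1/5$ whenever $\delta<1$. This covers, for instance, the middle-thirds Cantor set.

## 6. CONCLUSIONS

Under Conditions (**A**)–(**E**), the tracking error can be bounded in terms of the number of noise levels and the accuracy with which they are known, whatever their amplitude. For the least favorable alphabet and $M\ge2\mu$, the order (1) is exact up to factors depending on $d$ and $M/\mu$.

Three questions remain open: whether (1) is attainable when only the size of the alphabet is known, whether the bound of Theorem 3 is exact, and what happens when the functional changes faster than (**C**) permits.

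## APPENDIX

**Lemma 1.** *The constants $\lambda,\gamma,\Lambda$ can be chosen, depending only on $d$ and $M/\mu$, so that the following holds. Suppose that, in the units of the local procedure,*
$$
K\le T^{3/2+1/d},\qquad K\sigma\le\sqrt T,\qquad A\le\frac{\gamma}{2N},
$$
*and that the minimum point $\theta$ at the first instant of the run satisfies $\|\theta\|\le1$. Then the output is within $3\varepsilon$ of $\theta$ with probability at least $3/4$.*

**Proof of Lemma 1.** Here $C$ denotes constants that depend only on $d$ and the rescaled $\mu\le1$, and not on $\lambda,\gamma,\Lambda$. By (2), we have $A\le h\le r\le1/2$, $h\le\mu\varepsilon/4$, and $\tau\le w$.

Throughout the run $\|\theta_t-\theta\|\le\gamma$. Every base point has norm at most $2+\gamma$. Since $\nabla f_t(\theta_t)=0$, every base point satisfies $\|\nabla f_t(x)\|\le\|x-\theta_t\|\le4$.

Let $u_n$ be a point of $V$ nearest to $v_{2n}-v_{2n-1}$. By (**E**), it is nonrandom. Write

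$$
Y=U+f_{2n}(x+p)-f_{2n}(x),\qquad U=v_{2n}-v_{2n-1}+f_{2n}(x)-f_{2n-1}(x).
$$

The quantity $U$ does not depend on $p$. By (**B**)–(**D**), for $\|p\|\le h$,

$$
|Y-u_n|\le\sigma+2h\|x-\theta_{2n}\|+\tfrac32h^2\le w. \tag{A.1}
$$

Taking $p=0$ gives $|U-u_n|\le w$.

(1) *Size of the crowded part.* Choose a maximal subset of $V_1$ with mutual distances greater than $8w$. The intervals of radius $4w$ about its points are disjoint, so it has at most $K/\max\{Q,1\}$ points. The intervals of radius $10w$ about the same points cover the support of $\varphi$. Therefore

$$
W:=\int\varphi\le\frac{20wK}{\max\{Q,1\}}\le\frac{200hK}{Q}+20\sigma K\le CK\tau\le7C\sqrt T. \tag{A.2}
$$

(2) *Moments of $G$.* We have $0\le\psi\le W$, $0\le\psi_j'\le1$, and $|\psi_j-\psi|\le2^{-j}$. The function $\psi_j'$ is $2^j$-Lipschitz; for $j=J$ this follows from $1/w\le T\le2^J$. Consequently,

$$
|g_0|\le W,\qquad |g_j|\le3\cdot2^{-j}\ \ (j\ge1),\qquad |g_j'|\le1,\qquad \sum_{j=0}^Jg_j'=\varphi,
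$$

and $g_j'$ is $2^{j+1}$-Lipschitz.

At a descent pair, $Y-U$ differs from $\beta_j\langle\nabla f_{2n}(x),\Delta\rangle$ by at most $\beta_j^2/2$, and $|Y-U|\le5\beta_j$. Hence

$$
\left|g_j(Y)-g_j(U)-\beta_jg_j'(U)\langle\nabla f_{2n}(x),\Delta\rangle\right|\le26\cdot2^j\beta_j^2.
$$

Let $E_n$ denote expectation over the current $j$ and $\Delta$. Since $E\Delta=0$, $E\Delta\Delta^{\mathrm T}=I/d$, and $\sum_j2^j\beta_j=\gamma$, we obtain

$$
\|E_nG-\varphi(U)\nabla f_{2n}(x)\|\le26d\gamma. \tag{A.3}
$$

By (A.2) and $J^4\le CT$,

$$
E_n\|G\|^2\le\sum_{j=0}^J\frac{d^2\sup g_j^2}{\nu_j\beta_j^2}\le\frac{d^2}{\gamma^2}\left(8W^2+72J^4\right)\le\frac{CT}{\gamma^2}. \tag{A.4}
$$

In Items 3–6 we condition on all the coins that assign pairs to the two modes.

(3) *Success of descent.* Suppose that at least $N/8$ descent pairs have $u_n\in V_1$. At these pairs $\varphi(U)=1$, and at all others $0\le\varphi(U)\le1$. The descent iterate satisfies $\|x-\theta\|\le2$, so (**A**) gives

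$$
\langle\nabla f_{2n}(x),x-\theta\rangle\ge\mu\|x-\theta_{2n}\|^2-4\gamma\ge\mu\|x-\theta\|^2-8\gamma.
$$

The projection does not increase the distance to $\theta$. By (A.3) and (A.4), the next iterate $x^+$ satisfies

$$
E_n\|x^+-\theta\|^2\le\left(1-2\alpha\mu\mathbf 1_{\{u_n\in V_1\}}\right)\|x-\theta\|^2+120d\alpha\gamma+\frac{C\alpha^2T}{\gamma^2}.
$$

Here $2\alpha\mu\le1$. The mean-square error of the last iterate is thus at most

$$
e^{-\lambda\mu/4}+120d\lambda\gamma+\frac{C\lambda^2}{\gamma^2\Lambda}.
$$

Choose $\lambda$, then $\gamma$, and then $\Lambda\ge3\cdot2^{d+4}$, subject to the restrictions of Section 3, so that each term is at most $\varepsilon^2/60$. The last iterate is then within $\varepsilon$ of $\theta$ with probability at least $19/20$.

(4) *One search pair.* The following assertions hold.

(a) If $\|x-\theta_{2n}\|\le2r$, there is no rejection.

(b) If $u_n\in V_0$, the outcome is not void.

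(c) If $\|x-\theta\|>\varepsilon$, then, given the past, a hit is no more probable than a rejection.

Assertions (a) and (b) follow from (A.1).

To prove (c), note that $\|x-\theta_{2n}\|\ge\varepsilon/2$. Let $l$ be the unit vector along $x-\theta_{2n}$. By (**A**) and (**B**), the derivative of $f_{2n}$ along $l$ is at least $\mu\varepsilon/2-h\ge\mu\varepsilon/4$ on the ball of radius $h$ about $x$.

Fix an interval of length $2\tau$. On each line parallel to $l$, the displacements $p$ that place $Y$ in this interval form a set of length at most $8\tau/(\mu\varepsilon)$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $d/2$. Hence $Y$ falls in the interval with probability at most

$$\frac{4d\tau}{\mu\varepsilon h}=\frac1{2Q}.$$

If a hit is impossible, (c) is trivial. Otherwise, by (A.1), some $u\in V_0$ satisfies $|u-u_n|\le2w$. Every point of $V$ within $\tau$ of a possible value of $Y$ is then within $4w$ of $u$. There are at most $Q$ such points. So the probability of rejection is at least $1/2$, which proves (c).

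(5) *Reliability of search.* Within a block, let $H$ count the hits at base points farther than $\varepsilon$ from $\theta$, and let $Z\le m$ count the rejections. By (c), the process $(3/2)^H2^{-Z}$ is a supermartingale starting at $1$. At the end of the block, therefore,

$$
P\{H\ge4m\}\le2^m(2/3)^{4m}\le2^{-m}.
$$

Except with probability at most $q2^{-q}\le1/20$, every block has $H<4m$. In that case, in any block with at least $8m$ hits, more than half of the first $8m$ hits have base points within $\varepsilon$ of $\theta$. An output supplied by search is then within $3\varepsilon$ of $\theta$.

(6) *Success of search.* Suppose that at least $N/8$ search pairs have $u_n\in V_0$. Call a block *rich* if it has at least $9m$ such pairs. The other blocks together contain at most $N/16$ such pairs, so at least a sixteenth of the blocks are rich. By (b), a rich block whose list is not exhausted has at least $8m$ hits.

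Let $d\ge2$. During a block the minimum moves by at most $288qA\le\gamma/q\le r$. By (a), a candidate within $r$ of the position of the minimum at the start of its block is never rejected. Each candidate has this property with probability $(r/2)^d=2^{-d}/T$. The rich blocks contain at least $q^2/16\ge\Lambda T/16$ independent candidates. The probability that none has the property is at most $\exp(-\Lambda2^{-d-4})\le1/20$.

Let $d=1$. The single block is rich. We claim that the current candidate always satisfies $z_i(t)\le\theta_t$. This is true initially, and $\theta_t-z_i(t)$ is nondecreasing in $t$. By (a), a rejection implies

$$\theta_{2n}-z_i(2n)>2r\ge\frac4{m-1},$$

so the inequality passes to the next candidate. Since $z_m(t)\ge2-\gamma>\theta_t$, the last candidate is never reached, and the list is not exhausted.

In both cases search supplies the output with probability at least $19/20$.

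(7) *Conclusion.* One of the sets $V_0$, $V_1$ contains $u_n$ for at least $N/2$ pairs. By Hoeffding's inequality, the hypothesis of Item 3 or that of Item 6 holds except with probability at most $e^{-N/16}\le1/20$. Together with Item 5, this bounds the probability of failure by $3/20$. ∎

**Proof of Theorem 1.** By (2) and $R_k\ge2NA/\gamma\ge AT$, the three numerical hypotheses of Lemma 1 hold at every level. Also, $AD_k=2\gamma R_k$.

Fix an instant $n$. Let $t_0$ be the largest multiple of $D_0$ not exceeding $n$. As long as $t_k>0$, let $t_{k+1}$ be the largest multiple of $D_{k+1}$ not exceeding $t_k-D_k$. Thus the value $c_k(t_k)$ stored at instant $t_k$ was computed from the center $c_{k+1}(t_{k+1})$, and $t_k-t_{k+1}\le5D_k$. The sequence stops at a nonrandom index $k_*$ with $t_{k_*}=0$, and $k_*\to\infty$ as $n\to\infty$.

Put $err_k=\|c_k(t_k)-\theta_{t_k}\|$, and call level $k$ *good* if $err_k\le R_k/8$. Since $err_{k_*}=\|\theta_0\|$, level $k_*$ is good for all large $n$.

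Suppose that level $k+1$ is good. During the stage of level $k$ ending at $t_k$, the minimum stays within $R_k/2+10\gamma R_k\le R_k$ of the center. Given the center, the $2^k$ runs are independent. By Lemma 1, each returns a point within $(3\varepsilon+2\gamma)R_k$ of $\theta_{t_k}$ with probability at least $3/4$. Since $3(3\varepsilon+2\gamma)<1/8$, Hoeffding's inequality gives

$$
P\{\text{level }k+1\text{ is good and level }k\text{ is not}\}\le\exp(-2^k/8).
$$

Every run returns a point within $3R_k$ of its center, whether or not it succeeds. Thus $err_k\le err_{k+1}+4R_k$ always. If $k$ is the highest level that is not good, then

$$err_0\le\frac{R_k}2+4\sum_{i\le k}R_i\le6R_k.$$

For large $n$ it follows that

$$
E\,err_0^2\le R_0^2\left(\frac1{64}+36\sum_{k\ge0}16^k\exp(-2^k/8)\right).
$$

The series converges. Finally, $\|\hat\theta_n-\theta_n\|\le err_0+2\gamma R_0$, and $R_0\le C\mathcal R_K(A,\sigma)$ by (2). ∎

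For the lower bounds, divide lengths by $A$ and values by $MA^2$, so that $M=A=1$ and $\mu\le1/2$. As in the stationary lower bounds [14, 15], we use a quadratic whose linear term is suppressed far from the origin. We add to it an offset that fills the gaps of the alphabet.

Fix a smooth radial function $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$, with the norms of its gradient and Hessian bounded by absolute constants. For $\omega\in\mathbb R^d$ and $\rho>0$, put

$$
\Phi_\omega(y)=\left(\tfrac12\|\omega\|^2-\langle\omega,y\rangle\right)\zeta(y),\qquad F_{\rho,\omega}(x)=F_0(x)+\tfrac34\rho^2\Phi_\omega(x/\rho),
$$

where $F_{0,\omega}(x)=F_0(x)=\frac38\|x\|^2$. Let $\chi_s(z)=1-\zeta(z/s)$ for $s>1$, and $\chi_s\equiv1$ for $0\le s\le1$. In both cases $\chi_s(z)=1$ when $\|z\|\ge s$.

**Lemma 2.** *There is an absolute constant $a\in(0,1/12]$ with the following property. Let $\rho_n,s_n\ge0$,*
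$$|\rho_n-\rho_{n-1}|\le\tfrac12,\qquad \|\omega_n\|\le a,\qquad |e_n|\le as_n,$$
*and let $\omega_n=\omega_{n-1}$ unless $\rho_{n-1}=0$. Then the functions*
$$
f_n(x)=F_{\rho_n,\omega_n}(x)+e_n\chi_{s_n}(x-\theta_n),\qquad \theta_n=\rho_n\omega_n,
$$
*satisfy* (**A**)–(**C**) *with $M=A=1$ and $\mu=1/2$, and $\frac12I\preceq\nabla^2f_n\preceq I$. Moreover,*
$$
|F_{\rho,\omega}(x)-F_0(x)|\le\rho^2\quad\text{for all }x\text{ and }\|\omega\|\le a. \tag{A.5}
$$

**Proof of Lemma 2.** The function $\Phi_\omega$ and its first two derivatives are $O(a)$ with absolute constants, which gives (A.5) for small $a$. The Hessian of $e_n\chi_{s_n}$ is also $O(a)$. Thus for small $a$ the Hessian of $f_n$ is within $1/4$ of $\frac34I$. Near $\theta_n$, the function $f_n$ equals $\frac38\|x-\theta_n\|^2$ plus a constant. This proves (**A**) and (**B**). Clearly, $\|\theta_n-\theta_{n-1}\|\le1$.

Next,

$$
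\partial_\rho F_{\rho,\omega}(x)=\tfrac34\rho\,\Gamma(x/\rho),\qquad \Gamma(y)=2\Phi_\omega(y)-\langle y,\nabla\Phi_\omega(y)\rangle.
$$

We have $\Gamma(\omega)=0$, and $\Gamma$ is $1$-Lipschitz for small $a$. Hence $|\partial_\rho F_{\rho,\omega}(x)|\le\|x-\rho\omega\|$. So in one step the first term of $f_n(x)$ changes by at most $\frac12(\|x-\theta_n\|+1)$.

If $s>1$, then $\chi_s(z)=0$ for $\|z\|\le s/2$. In all cases, therefore, $|e_n\chi_{s_n}(z)|\le2a(\|z\|+1)$. In one step the second term changes by at most $6a(\|x-\theta_n\|+1)$. Since $6a\le1/2$, condition (**C**) follows. ∎

In the remaining proofs $b=a^2/6000$, and $T$ is a positive integer chosen separately in each case. Time is divided into cycles of $2T$ instants, with local time $t=1,\ldots,2T$. Unless stated otherwise,

$$\rho_t=b\min\{t,2T-t\}.$$

The vector $\omega$ is constant within a cycle, $f_0=F_0$, and $e_t=v_t=s_t=0$ for $t>T$. Let $\bar t$ be the smallest of the numbers $2,4,8,\ldots$ that is at least $t$. Then $t\le\bar t\le2t$, and the two instants of a pair have the same $\bar t$.

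**Proof of Theorem 2.** We construct a random scenario that is independent of the algorithm and whose realizations are all admissible. Independently in each cycle, draw $\omega$ uniformly from the ball of radius $a$, and independent variables $\xi_1,\ldots,\xi_T$ with densities

$$
p_t(z)=\frac1{\ell_t}\cos^2\frac{\pi z}{2\ell_t},\qquad |z|\le\ell_t:=20b^2\bar t^{\,2}\sqrt T.
$$

This is the classical density of least Fisher information on an interval. Put $s_t=abt(8T)^{-1/d}$ for $t\le T$. We split $\xi_t=v_t+e_t$ in one of two ways.

(1) *First alphabet.* Let $T=\lfloor K^{2d/(3d+2)}\rfloor$. Obtain $v_t$ by rounding $\xi_t$ toward zero to a multiple of

$$
\delta_t=\frac{a^2b}{16}\,\bar t\,T^{-1/d}\le as_t.
$$

Then $|e_t|\le as_t$, so Lemma 2 applies. All noise values and all differences within pairs belong to

$$
V=\bigcup_{t\le T}\{i\delta_t:\ i\in\mathbb Z,\ |i|\le2\ell_t/\delta_t\}.
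$$

The sets in this union depend only on $\bar t$, and the distinct values of $\bar t$ sum to at most $4T$. The number of nonzero points of $V$ is therefore at most

$$
4\cdot\frac{320b}{a^2}\,T^{1/2+1/d}\cdot4T=\frac{5120}{6000}\,T^{3/2+1/d}<K.
$$

Thus $|V|\le K$.

(2) *Second alphabet.* If $K\sigma\ge1$, let $T=\lfloor(K\sigma)^{2/5}\rfloor$, $v_t=\xi_t$, and $e_t=0$. The noise differences are at most $2\ell_T\le160b^2T^{5/2}\le K\sigma$ in absolute value. Condition (**D**) holds for the symmetric grid of $K$ points with spacing $2\sigma$.

(3) *Error in one cycle.* The following argument applies to both constructions. Condition on the earlier cycles and on the randomization of the algorithm. Consider three laws of $(\omega,y_1,\ldots,y_T)$: the true law $P$, and the laws $P_1$ and $P_0$ generated, respectively, by the observations

$$
y_t=F_{\rho_t,\omega}(x_t)+\xi_t\qquad\text{and}\qquad y_t=F_0(x_t)+\xi_t.
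$$

Let $\mathcal E$ be the event that

$$
\|x_t-\rho_t\omega\|\ge s_t\ \text{ for all }t\le T,\qquad\text{and}\qquad \|\hat\theta_T-\rho_T\omega\|\ge abT/4.
$$

Under $P_0$, the observation points and the estimate are independent of $\omega$. Comparison of volumes gives

$$
P_0(\mathcal E)\ge1-T\cdot\frac1{8T}-4^{-d}\ge\frac58.
$$

The function $\sqrt{p_t}$, extended by zero, is absolutely continuous, and the squared $L_2$ norm of its derivative is $\pi^2/(4\ell_t^2)$. Hence, for $|u|\le\rho_t^2$,

$$
\int\sqrt{p_t(z)p_t(z-u)}\,dz\ge1-\frac{\pi^2u^2}{8\ell_t^2}\ge1-\frac1{300T}.
$$

Fix $\omega$ and integrate successively over $y_T,\ldots,y_1$. By (A.5), the Hellinger affinity of $P_1$ and $P_0$ is at least $1-1/300$. Their total variation distance is thus at most $\sqrt{2/300}<1/8$, and $P_1(\mathcal E)\ge1/2$.

Now generate $P$ and $P_1$ from the same $\omega$ and $\xi_t$. The observations coincide as long as $\|x_t-\rho_t\omega\|\ge s_t$, because then $\chi_{s_t}=1$ and $e_t+v_t=\xi_t$. Consequently, $P(\mathcal E)=P_1(\mathcal E)\ge1/2$.

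(4) *Passage to a fixed scenario.* For a realization $S$ of the scenario, let $m_i(S)$ be the probability, over the randomization of the algorithm, that the error at the midpoint of cycle $i$ is at least $abT/4$. By Item 3, $E\,m_i(S)\ge1/2$ for all $i$. Since $m_i\le1$, Fatou's lemma gives $E\limsup_i m_i(S)\ge1/2$. Some realization therefore has $\limsup_i m_i(S)\ge1/2$, and the asymptotic error is at least $abT/6$.

The first alphabet gives $L_K\ge\frac{ab}{12}K^{2d/(3d+2)}$. The second gives $L_K\ge\frac{ab}{12}(K\sigma)^{2/5}$ when $K\sigma\ge1$; for $K\sigma<1$ this inequality follows from the first one. Averaging the two bounds and restoring the units proves the theorem. ∎

**Proof of Theorem 3.** For an integer $k\ge1$, let

$$
B_k=\{0,k,2k,\ldots,(k-1)k\}\cup\{0,-1,\ldots,-(k-1)\}.
$$

This set has $2(k-1)$ nonzero points. Every integer of absolute value less than $k^2$ is a difference of two of its points.

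Fix a deterministic algorithm and an even $T$. In each cycle we build two continuations of the past, with $\omega^\pm=\pm(a,0,\ldots,0)$, that give identical observations for $t\le T$. The estimate at $t=T$ is the same in both, so in one of them the error is at least $a\rho_T$. We keep that continuation and go on to the next cycle. Since the algorithm is deterministic, this defines a scenario in advance.

Write $F_t^\pm=F_{\rho_t,\omega^\pm}$. At odd $t<T$, put $e_t^\pm=0$ and $v_t^\pm=F_0(x_t)-F_t^\pm(x_t)$. Both observations then equal $F_0(x_t)$. At even $t\le T$, put $v_t^\pm=v_{t-1}^\pm+u^\pm$ and

$$
S_t=F_t^-(x_t)+v_{t-1}^--F_t^+(x_t)-v_{t-1}^+.
$$

By (A.5), $|S_t|\le4\rho_t^2$. Without offsets, the observations agree exactly when $u^+-u^-=S_t$.

(1) *First alphabet.* Let $T=2K^2$ and $s_t=abt$. Put

$$
\delta_t=\frac{a^2b\,\bar t}{2}\le as_t,\qquad k_t=\left\lfloor\frac{\sqrt{8b\bar t}}{a}\right\rfloor+1,\qquad V=\bigcup_{t\le T}\delta_tB_{k_t}.
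$$

Summing over the distinct values of $\bar t$ shows that $V$ has at most $28\sqrt{bT}/a<K$ nonzero points.

Since $|S_t|<k_t^2\delta_t$, there are $u^\pm\in V$ with $|u^+-u^--S_t|\le\delta_t$. The point $x_t$ is at distance at least $s_t$ from one of the two minimum points. In that continuation $\chi_{s_t}(x_t-\theta_t)=1$, so an offset with $|e_t|\le\delta_t$ cancels the remainder. In the other continuation take $e_t=0$. Lemma 2 applies to both, and $L_K^{\det}\ge2abK^2$.

(2) *Second alphabet.* Let $\sigma>0$, $k=\lceil K/2\rceil$, and $V=\sigma B_k$, so that $|V|\le K$. Take all offsets equal to zero and

$$
\rho_t=\frac{K\sqrt\sigma}{5T}\min\{t,2T-t\},
$$

where the even number $T$ is large enough that $|\rho_t-\rho_{t-1}|\le1/2$. Then $|S_t|\le4K^2\sigma/25<k^2\sigma$. Hence $S_t=u^+-u^-$ for some $u^-\in V$ and some $u^+$ with $\operatorname{dist}(u^+,V)\le\sigma$. This gives $L_K^{\det}\ge aK\sqrt\sigma/5$.

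Averaging the two bounds and restoring the units completes the proof. ∎

## REFERENCES

1. Dupač, V., A Dynamic Stochastic Approximation Method, *Ann. Math. Statist.*, 1965, vol. 36, no. 6, pp. 1695–1702.
2. Spall, J.C., Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation, *IEEE Trans. Automat. Control*, 1992, vol. 37, pp. 332–341.
3. Granichin, O.N. and Polyak, B.T., *Randomized Algorithms of Estimation and Optimization under Almost Arbitrary Noise* (in Russian), Moscow: Nauka, 2003.
4. Vakhitov, A.T., Granichin, O.N., and Gurevich, L.S., Algorithm for Stochastic Approximation with Trial Input Perturbation in the Nonstationary Problem of Optimization, *Autom. Remote Control*, 2009, vol. 70, no. 11, pp. 1827–1835.
5. Granichin, O. and Amelina, N., Simultaneous Perturbation Stochastic Approximation for Tracking under Unknown but Bounded Disturbances, *IEEE Trans. Automat. Control*, 2015, vol. 60, no. 6, pp. 1653–1658.
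6. Besbes, O., Gur, Y., and Zeevi, A., Non-stationary Stochastic Optimization, *Oper. Res.*, 2015, vol. 63, no. 5, pp. 1227–1244.
7. Chen, X., Wang, Y., and Wang, Y.-X., Non-stationary Stochastic Optimization under $L_{p,q}$-Variation Measures, arXiv:1708.03020, 2017.
8. Gassiat, E. and Gautherat, E., Speed of Convergence for the Blind Deconvolution of a Linear System with Discrete Random Input, *Ann. Statist.*, 1999, vol. 27, no. 5, pp. 1684–1705.
9. Arora, S. and Ge, R., New Algorithms for Learning in Presence of Errors, *Proc. ICALP*, 2011, pp. 403–415.
10. d'Orsi, T., Novikov, G., and Steurer, D., Consistent Regression When Oblivious Outliers Overwhelm, arXiv:2009.14774, 2020.
11. Nemirovski, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley, 1983.
12. Polyak, B.T. and Tsypkin, Ya.Z., Optimal Pseudogradient Adaptation Algorithms, *Avtom. Telemekh.*, 1980, no. 8.
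13. Rhee, C.-H. and Glynn, P.W., Unbiased Estimation with Square Root Convergence for SDE Models, *Oper. Res.*, 2015, vol. 63, no. 5, pp. 1026–1043.
14. Shamir, O., On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization, arXiv:1209.2388, 2012.
15. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z., Sharp Minimax Rates for Highly Smooth Strongly Convex Zeroth-Order Optimization, arXiv:2610.00276, 2026.
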